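# The Exact Width Needed to Turn a Context into Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer block that reads a context behaves like a context-free block with an updated feedforward network [6, 14]. However, this update changes with every query. Here, we determine how well a single update, shared by all queries, can replace the context. We consider Pre-LayerNorm blocks that attend sharply to $N$ random key–value pairs, and we allow the new weights to be arbitrary functions of the context. We show that (i) for non-integer $\gamma$, the best network with $N^\gamma$ neurons recovers the interactions among at most $\lfloor\gamma\rfloor$ context tokens and nothing else, (ii) no polynomial width gives vanishing error unless the block ignores its context, and (iii) the optimal error for the attention output has a closed form. The formula has a phase transition at inverse temperature $\sqrt{2\log N}$. Below this value, one neuron per token is enough. Above it, relative error $\varepsilon$ requires $N^{\Theta(\log(1/\varepsilon))}$ neurons.

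## 1 Motivation and main result

Language models can pick up a task from their prompt while their parameters stay fixed [1]. A popular explanation of this in-context learning (ICL) is that the prompt acts as a change of weights. Dherin et al. [6] made this precise by moving the effect of the context into a rank-one update of the multi-layer perceptron (MLP) that follows attention. Innocenti and Achour [14] extended the identity to every position and block of a Pre-LayerNorm (Pre-LN) transformer, and Goldwaser et al. [11] to gated blocks without biases.

However, all these updates depend on the query, whereas weights that have learned a task should serve new queries. Finding a reusable update is the closing problem of [6]. Such an update exists for linearised attention [2]. For softmax attention, it has been fitted block by block using least squares [6, 16]. On the negative side, a non-constant head is not a fixed affine map [13], a generic prefix cannot be merged into the weights of a head [15], and any replacement must store enough information about the context [3]. These results leave open whether a moderately wider MLP could replace the context with negligible error. Our main contribution is to find the optimal error as a function of the width.

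We consider a context $\mathbf C=(\mathbf k_i,\mathbf v_i)_{i\le N}$ of independent key–value pairs and a query $\mathbf x$. As a model of normalised tokens, the keys are uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and the query is uniform on the unit sphere. The values are independent of the keys. They have a fixed law on the unit ball of $\mathbb R^{d_v}$, with mean zero and $\nu=\mathbb E|\mathbf v_i|^2>0$. The *contextual layer* is

$$
\mathbf A(\mathbf C,\mathbf x)=\sum_{i=1}^N\pi_i\mathbf v_i,\qquad \pi_i=\frac{e^{\beta\,\mathbf k_i\cdot\mathbf x}}{\sum_j e^{\beta\,\mathbf k_j\cdot\mathbf x}}, \tag{1}
$$

and it returns zero when there is no context. The Pre-LN *contextual block* of [14] becomes

$$
\mathbf T(\mathbf C,\mathbf x)=\mathbf h+\mathbf W'\sigma\big(\mathbf W\,\mathbf h/|\mathbf h|+\mathbf b\big)+\mathbf b',\qquad \mathbf h=\big(\mathbf x,\mathbf A(\mathbf C,\mathbf x)\big). \tag{2}
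$$

Here the residual stream is taken to be already centred, and the gain and shift of the LN are included in $\mathbf W$ and $\mathbf b$. The theorem of [14] removes the context using a rank-one update of $\mathbf W$ and the bias update $\Delta\mathbf b'=(\mathbf 0,\mathbf A(\mathbf C,\mathbf x))$, both of which vary with $\mathbf x$.

We instead allow the whole MLP to be replaced and widened, but only once per context. Let $\mathcal N_m$ be the set of networks $\mathbf x\mapsto\sum_{l\le m}\mathbf o_l\,\sigma(\mathbf n_l\cdot\mathbf x+b_l)$, with no bound on the weights. The new MLP must reproduce $\mathbf F=\mathbf T-(\mathbf x,\mathbf 0)$, and its optimal error is

$$
\mathcal E_m(\mathbf F)=\mathbb E_{\mathbf C}\inf_{\mathbf G\in\mathcal N_m}\mathbb E_{\mathbf x}\,|\mathbf F(\mathbf C,\mathbf x)-\mathbf G(\mathbf x)|^2. \tag{3}
$$

Because the infimum is inside the expectation, Eq. 3 covers MLP updates of any rank obtained by any procedure. Throughout, $N\to\infty$ with

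$$
d/\log N\to\infty,\qquad \sqrt{2\log N}\,/\,\beta\to\alpha\in[0,\infty]. \tag{4}
$$

We assume that $\sigma$ is smooth and not a polynomial (e.g. GeLU). We also assume that the original MLP has width $N^{o(1)}$, and is bounded and Lipschitz on the unit sphere uniformly in $N$.

For a fixed query, the Hoeffding decomposition [12] writes $\mathbf F=\sum_{S\subseteq[N]}\mathbf F_S$. The term $\mathbf F_S$ depends only on the tokens in $S$ and has mean zero in each of them. Let $\mathbf F^{>R}=\sum_{|S|>R}\mathbf F_S$ collect the interactions among more than $R$ tokens, and write $\|\mathbf F\|^2=\mathbb E_{\mathbf C,\mathbf x}|\mathbf F|^2$. In particular, $\|\mathbf F^{>0}\|^2$ is the variance of the block's output that is due to the context.

> **Theorem 1.** Let $0<\alpha<1$ and $m=\lceil N^\gamma\rceil$, where $\gamma>0$ is not an integer. Then any block as in Eq. 2 satisfies (see §A.1.5 for proof)
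> $$\mathcal E_m(\mathbf F)=\big\|\mathbf F^{>\lfloor\gamma\rfloor}\big\|^2+o(1). \tag{5}$$
> Moreover, if $\liminf\|\mathbf F^{>0}\|>0$, then $\liminf\mathcal E_m(\mathbf F)>0$ for every $\gamma$.

The main content is the lower bound. Each neuron may be chosen using the entire context, so nothing in Eq. 3 ties a neuron to a few tokens. Eq. 5 shows that this freedom gains nothing. The lower bound holds for an original MLP of any width, for any continuous activation, and for gated units.

Our second result evaluates the error for the bias update of [14], which is the whole effect of the context when $\mathbf W'=\mathbf 0$.

> **Theorem 2.** Let $m=\lceil N^\gamma\rceil$, where $\gamma>0$ is not an integer. Then (see §A.1.6 for proof)
> $$\lim_{N\to\infty}\frac{\mathcal E_m(\mathbf A)}{\|\mathbf A\|^2}=\begin{cases}0,&\alpha\ge1,\ \gamma>1,\\[1ex]\displaystyle\int_0^1\Big(1-\frac1{u^\alpha+(1-u)^\alpha}\Big)^{\lfloor\gamma\rfloor}du,&0\le\alpha<1.\end{cases} \tag{6}$$
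> For $\alpha\ge1$, vanishing relative error is also attained by $\sum_i\mathbf v_i\operatorname{sigmoid}(\beta\,\mathbf k_i\cdot\mathbf x-u_N)$, where $u_N$ does not depend on the context.

Diffuse attention ($\alpha\geq1$) therefore has query-independent implicit dynamics, in which every token appends one neuron. Sharp attention ($\alpha<1$) behaves very differently. At twice the critical $\beta$, every exponent $1<\gamma<2$ gives the same relative error, $\sqrt2\log(1+\sqrt2)-1\approx0.246$. For hard attention, halving the error costs a further factor of $N$ in width. In general, the exponent needed for limiting relative error $\varepsilon$ is asymptotic to $\log\varepsilon/\log(1-2^{\alpha-1})$ as $\varepsilon\to0$. This cost is not one of storage, since the context consists of only $N(d+d_v)$ numbers.

The critical value of $\beta$ is the freezing point of the random energy model [5], whose relevance to attention is known (e.g. [9]). Our results show that it also decides whether a context can be written into the block's MLP. The closest lower bounds are separations between networks of depth two and three. Those of [4, 7] use specially designed targets, and [4] needs a bound on the weights. For the maximum of $n$ numbers, [18] shows that width $n^\ell$ is needed for accuracy $n^{-\Theta(\ell)}$, again with a bound on the weights. Our results give the exact limiting error at constant accuracy, with unrestricted weights. A staircase in the width also appears in [10], where the features are fixed at random and the steps correspond to polynomial degrees. Our proof borrows the use of a product of spheres from [4], and the idea of bounding width by rank from circuit complexity [8].

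To conclude, the implicit update of a sharp Pre-LN block cannot be made reusable with vanishing error at any polynomial width, and Eqs. 5–6 say how much of it can. Our work is limited to random isotropic contexts and non-integer $\gamma$, and the optimal networks that we construct use large weights. As in [14, 16], we match one block at a time. Attention is a ratio of two networks with $N$ exponential units, so the lower bound need not hold if extra layers, or a normalisation after the MLP, can perform the division.

## A Appendix

### A.1 Proofs and derivations

We first normalise the attention weights (§A.1.2). We then prove matching bounds for one simple interaction of order $r$ (§A.1.3–A.1.4), and generalise them to any block (§A.1.5). The closed form is derived last (§A.1.6).

#### A.1.1 Notation and standard facts

Put $L=\log N$, $t=\sqrt{2L}$ and $D=\lceil L^2\rceil$. Inequalities are asserted for large $N$, and implicit constants do not depend on $N$.

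For a fixed context, $\langle\cdot,\cdot\rangle_{\mathbf x}$ and $\|\cdot\|_{\mathbf x}$ denote the $L^2$ inner product and norm over queries. Without the subscript, we also average over contexts. The Hoeffding components are orthogonal for this inner product, and we write $\mathbf F^{=r}=\sum_{|S|=r}\mathbf F_S$. The functional $\sqrt{\mathcal E_m}$ is 1-Lipschitz for $\|\cdot\|$. Extrema over networks are measurable because they can be taken over a countable dense subset.

The score $g=\mathbf k\cdot\mathbf x$ of a key has the same law for every query. Its density is log-concave and proportional to $(1-g^2/d)^{(d-3)/2}$. Its even moments are at most those of a standard Gaussian, so

$$
\mathbb E\,e^{\mathbf k\cdot\mathbf u}\le e^{|\mathbf u|^2/2}\qquad\text{for all }\mathbf u\in\mathbb R^d. \tag{7}
$$

For fixed $\xi\ge0$, it follows that

$$
\mathbb P(g>\xi t)=N^{-\xi^2+o(1)}. \tag{8}
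$$

The upper bound comes from Eq. 7. The lower bound comes from integrating the density over $[\xi t,\xi t+1]$ and using $t^2=o(d)$.

On the unit sphere of $\mathbb R^n$, let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$. Spherical harmonics of degree $j$ have Laplace eigenvalue $j(j+n-2)$. Hence every Lipschitz function $f$ satisfies

$$
\mathbb E|f-\Pi f|^2\le\frac{\mathbb E|\nabla f|^2}{D(n-1)}. \tag{9}
$$

We also use the following property.

**(P)** *If $f$ depends only on $q$ linear forms, then $\Pi f$ is a polynomial of degree at most $D$ in those forms.*

Indeed, $\Pi$ commutes with the orthogonal maps that fix these forms. Averaging over such maps expresses $\Pi f$ as a polynomial in the forms and the squared norm, and the norm equals one.

#### A.1.2 The scale of the attention weights

For a number $u_N$ to be chosen, define

$$
w_i=e^{\beta g_i-u_N},\qquad Z=\sum_i w_i,\qquad \varphi(s)=\mathbb E e^{-sw},\qquad \psi(s)=N\big(1-\varphi(s)\big),
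$$

where $g_i=\mathbf k_i\cdot\mathbf x$ and an omitted index denotes a generic token. Thus $\pi_i=w_i/Z$.

**Lemma 1.** *Let $\alpha>0$ and $a=\min(\alpha,1)$. One can choose $u_N$ so that $\psi(1)=1$ and the following hold.*

*(i) $\psi(s)\to s^a$ for every $s>0$.*

*(ii) Uniformly in $s>0$, we have $\psi(s)\le\max(s^{a/2},s)$ and, for any fixed integers $r,j\geq0$, $\varphi(s)^{N-r}=O\big((1+s)^{-j}\big)$.*

*(iii) If $\alpha<1$, then $u_N=(1+o(1))\beta t$.*

*Proof.* Let $\Gamma$ be an independent Gumbel variable, so that $\mathbb P(\Gamma>u)=1-\exp(-e^{-u})$. Set

$$
\Lambda(u)=-\log\mathbb P(\beta g+\Gamma>u)=-\log\mathbb E\big[1-\exp(-e^{\beta g-u})\big].
$$

Convolutions and tails of log-concave densities are log-concave. Hence $\Lambda$ is convex, and it is differentiable and increases from $0$ to $\infty$. Choose $u_N$ with $\Lambda(u_N)=L$. Then

$$
\psi(s)=\exp\big(\Lambda(u_N)-\Lambda(u_N-\log s)\big). \tag{10}
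$$

Write $\theta=1/\alpha=\lim\beta/t$. We claim that, for $u>0$,

$$
\frac{\Lambda(uL)}L\to I(u)=\begin{cases}u^2/(4\theta^2),&u\le2\theta^2,\\u-\theta^2,&u>2\theta^2.\end{cases}
$$

The expectation defining $\Lambda(uL)$ is within a factor of two of $\mathbb E\min(1,e^{\beta g-uL})$. For $0\le\rho\le1$, the inequality $\min(1,e^z)\le e^{\rho z}$ and Eq. 7 bound this above by $N^{\rho^2\theta^2-\rho u+o(1)}$. For $\xi\ge0$, Eq. 8 bounds it below by $N^{-\xi^2-(u-2\theta\xi)_++o(1)}$. Optimising $\rho$ and $\xi$ proves the claim.

The solution of $I(u_*)=1$ is $u_*=2\theta$ if $\theta\ge1$, and $u_*=1+\theta^2$ otherwise. In both cases $I'(u_*)=a$. We have $u_N/L\to u_*$, which gives (iii).

When convex functions converge to a continuously differentiable function, their derivatives converge locally uniformly. Together with Eq. 10, this proves (i). It also gives $\Lambda'\ge a/2$ on $[u_N-\epsilon L,\infty)$ for some $\epsilon>0$. Therefore $\psi(s)\le s^{a/2}$ for $s\le1$, and $\psi(s)\ge s^{a/2}$ for $1\le s\le N^\epsilon$. Concavity gives $\psi(s)\le s$ for $s\ge1$.

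For $s\le N^\epsilon$, the bound on $\varphi$ follows from $\varphi(s)^{N/2}\le e^{-\psi(s)/2}$. For $s>N^\epsilon$, use $\varphi(s)\le\mathbb E[1/(sw)]\le N^{O(1)}/s$ to obtain

$$
\varphi(s)^{N-r}\le\varphi(N^\epsilon)^{N/2}\varphi(s)^j\le\exp\big(-N^{\epsilon a/2}/2\big)\,N^{O(j)}s^{-j}.\qquad\square
$$

In particular, $\mathbb Ee^{-sZ}\to e^{-s^a}$. Thus $Z$ converges in law to a random variable with values in $(0,\infty)$.

#### A.1.3 Upper bound for one interaction

From here to the end of §A.1.5, we assume $0<\alpha<1$. For a real function $f$ of one token and the query, let $f_i$ be its value at token $i$. At a fixed query, define

$$
U_r(f)=\sum_{|S|=r}\ \prod_{i\in S}(f_i-\mathbb Ef_i),\qquad |f|_N=(N\,\mathbb Ef^2)^{1/2}. \tag{11}
$$

For all the functions used below, $|f|_N$ is the same at every query. Terms with different $S$ are orthogonal. Counting them, and telescoping each product, gives

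$$
\mathbb E_{\mathbf C}U_r(f)^2\le\frac{|f|_N^{2r}}{r!},\qquad
\big(\mathbb E_{\mathbf C}|U_r(f)-U_r(f')|^2\big)^{1/2}\le r\,|f-f'|_N\max(|f|_N,|f'|_N)^{r-1}. \tag{12}
$$

An *elementary term of order $r\ge0$* is a product $\mathbf c(\mathbf x)\,U_r(f)$ in which

- $\mathbf c$ is a vector-valued function that does not depend on the context, and is bounded and Lipschitz uniformly in $N$;
- $f=1-e^{-s(\mathbf v)w}$ for a fixed bounded function $s(\cdot)\ge0$.

Such a term has Hoeffding components only on sets of size $r$. Lemma 1 and the inequality $ze^{-z}\le1-e^{-z}$ give

$$
0\le f\le1,\qquad|\partial_gf|\le\beta f,\qquad N\,\mathbb Ef=O(1). \tag{13}
$$

**Lemma 2.** *If $\mathbf c$ is a network of width $N^{o(1)}$, then $\mathcal E_m(\mathbf c\,U_r(f))\to0$ for some $m\le N^{r+o(1)}$.*

*Proof.* Apply $\Pi$ in the query. By (P) and rotation invariance, $\Pi f$ is a polynomial of degree at most $D$ in $g$, with coefficients that depend only on $\mathbf v$. Since $|\nabla_{\mathbf x}f|\le\beta\sqrt d\,f$, Eq. 9 gives

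$$
|f-\Pi f|_N^2=O(\beta^2/D)\,|f|_N^2=o(1). \tag{14}
$$

Eq. 9 also gives $\|\mathbf c-\Pi\mathbf c\|_{\mathbf x}\to0$. By Eq. 12, the elementary term is therefore within $o(1)$ of $(\Pi\mathbf c)\,U_r(\Pi f)$.

By (P), this last function is a sum of at most $N^{r+o(1)}$ vector multiples of polynomials. Each has degree at most $(r+1)D$ in $r+1$ linear forms, one from a neuron of $\mathbf c$ and $r$ from keys. The space of such polynomials has dimension $O(D^{r+1})$ and is spanned by powers of linear forms.

It remains to represent a power, which is standard [17]. Choose $b$ with $\sigma^{(j)}(b)\neq0$. Then, uniformly for bounded $z$,

$$
z^j=\frac1{\sigma^{(j)}(b)}\lim_{\delta\to0}\delta^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\sigma(l\delta z+b).
$$

Each polynomial is thus a uniform limit of networks with $O(D^{r+2})=N^{o(1)}$ neurons. $\square$

#### A.1.4 Lower bound for one interaction

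For a fixed context, define

$$
\operatorname{cor}(\mathbf H)=\sup\{\langle\mathbf H,\mathbf G\rangle_{\mathbf x}:\mathbf G\in\mathcal N_m,\ \|\mathbf G\|_{\mathbf x}\le1\}.
$$

In this section, a neuron may be any continuous function of $q$ linear forms, with $q$ fixed. Ordinary neurons have $q=1$ and gated ones have $q=2$.

**Lemma 3.** *If $m=\lceil N^\gamma\rceil$ and $r>\gamma$, then every elementary term of order $r$ satisfies $\mathbb E_{\mathbf C}\operatorname{cor}(\mathbf c\,U_r(f))^2\to0$.*

*Proof.* Choose $\eta>0$ so small that $\kappa=(1-2\eta)^2/(1+\eta)$ satisfies

$$
\gamma<r-4r(1-\kappa). \tag{15}
$$

We proceed in four steps.

*Step 1: splitting the query.* Let $V\subset\mathbb R^d$ be a subspace of dimension $\lfloor d/2\rfloor$. Take independent uniform unit vectors $\mathbf y\in V$ and $\mathbf z\in V^\perp$, and put $\mathbf x=(\mathbf y+\mathbf z)/\sqrt2$. We use a subscript $V$ for this law of the query. If $V$ is uniformly random, then $\mathbf x$ is uniform on the sphere. Hence

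$$
\langle\mathbf H,\mathbf G\rangle_{\mathbf x}\le\mathbb E_V\big[\operatorname{cor}_V(\mathbf H)\|\mathbf G\|_V\big]\le\big(\mathbb E_V\operatorname{cor}_V(\mathbf H)^2\big)^{1/2}\|\mathbf G\|_{\mathbf x}.
$$

It is enough to prove the lemma for $\operatorname{cor}_V$. All the estimates below are uniform in $V$.

*Step 2: a relevant key aligns with both halves.* Let $\tau=(1-2\eta)\sqrt L$. Take a smooth 1-Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes below $\tau$ and equals one above $\tau+2$. Define

$$
\tilde f=f\,\chi(\mathbf k\cdot\mathbf y)\,\chi(\mathbf k\cdot\mathbf z),\qquad \mathbf Q(\mathbf y,\mathbf z)=\mathbf c(\mathbf x)\,U_r(\tilde f).
$$

By rotation invariance, $\mu=\mathbb E\tilde f=O(1/N)$ does not depend on $(\mathbf y,\mathbf z)$.

Put $g'=\mathbf k\cdot(\mathbf y-\mathbf z)/\sqrt2$. The two arguments of $\chi$ are $(g\pm g')/\sqrt2$. They both exceed $\tau+2$ when $g\ge(1-\eta)t$ and $|g'|\le\eta t/2$. Therefore

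$$
|f-\tilde f|_N^2\le N\,\mathbb E\big[f^2;\,g<(1-\eta)t\big]+N\,\mathbb E\big[f;\,|g'|>\eta t/2\big].
$$

On the first event, $f=O(e^{\beta(1-\eta)t-u_N})=o(1)$ by Lemma 1(iii). The second event has conditional probability $O(t^{-2})$ given $(g,\mathbf v)$, because $\mathbb E[g'^2\mid g]=(d-g^2)/(d-1)\le2$. Both terms vanish by Eq. 13. Eq. 12 now gives

$$
\mathbb E_{\mathbf C}\|\mathbf c\,U_r(f)-\mathbf Q\|_V^2\to0. \tag{16}
$$

*Step 3: a truncated network has low rank.* Let $\Pi$ act on $\mathbf y$ only. The spherical gradient of $\tilde f$ satisfies $|\nabla_{\mathbf y}\tilde f|\le(\beta+1)\sqrt d\,f$. It has mean zero because $\mu$ is constant. Different sets $S$ thus remain orthogonal after differentiating Eq. 11, and

$$
\mathbb E_{\mathbf C}|\nabla_{\mathbf y}U_r(\tilde f)|^2\le r^2(\beta+1)^2d\,|f|_N^{2r}=O(dL).
$$

The Jacobian of $\mathbf c$ has squared Frobenius norm $O(d)$. By Eq. 9,

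$$
\mathbb E_{\mathbf C}\|\mathbf Q-\Pi\mathbf Q\|_V^2=O(L/D)\to0. \tag{17}
$$

Now regard a vector-valued function of $(\mathbf y,\mathbf z)$ as the kernel of an operator from scalar functions of $\mathbf y$ to vector-valued functions of $\mathbf z$. Its Hilbert–Schmidt norm is $\|\cdot\|_V$.

For every $\mathbf z$, a given neuron depends on $\mathbf y$ through the same $q$ linear forms. By (P), its projection lies in a fixed space of dimension at most $(D+1)^q$. Hence, for any $\mathbf G\in\mathcal N_m$, the operator $\Pi\mathbf G$ has rank at most

$$
\varrho=m(D+1)^q=N^{\gamma+o(1)},
$$

whatever the size of the weights. Let $\|\cdot\|_{S_p}$ denote the $\ell^p$ norm of the singular values. Hölder's inequality gives

$$
\langle\mathbf Q,\Pi\mathbf G\rangle_V\le\|\mathbf Q\|_{S_4}\|\Pi\mathbf G\|_{S_{4/3}}\le\varrho^{1/4}\|\mathbf Q\|_{S_4}\|\mathbf G\|_V. \tag{18}
$$

*Step 4: the singular values of the target are small.* With independent copies $\mathbf y',\mathbf z'$, we have

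$$
\|\mathbf Q\|_{S_4}^4=\mathbb E\big[\mathbf Q(\mathbf y,\mathbf z)\cdot\mathbf Q(\mathbf y',\mathbf z)\big]\big[\mathbf Q(\mathbf y,\mathbf z')\cdot\mathbf Q(\mathbf y',\mathbf z')\big].
$$

View the four pairs as the edges $e$ of a cycle with vertices $\mathbf y,\mathbf z,\mathbf y',\mathbf z'$. Since $\mathbf c$ is bounded and independent of the context, it suffices to bound the average over the vertices of $\big|\mathbb E_{\mathbf C}\prod_eU_r(\tilde f)(e)\big|$.

The probability that $|\mathbf y\cdot\mathbf y'|>\eta$ or $|\mathbf z\cdot\mathbf z'|>\eta$ is at most $4e^{-\eta^2\lfloor d/2\rfloor/2}$. By Eq. 4, this is smaller than every power of $1/N$. As $|U_r(\tilde f)|\le N^r$, we can discard this event.

The sum of any $n$ of the vertices then has squared norm at most $n(1+\eta)$. By Eq. 7, the probability that a key has inner product above $\tau$ with each of them is at most

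$$
\exp\Big(-\frac{n\tau^2}{2(1+\eta)}\Big)=N^{-\kappa n/2}.
$$

For a set $J$ of edges, let $n(J)$ be the number of vertices that it covers. Removing an edge uncovers at most two vertices, and $\mu=O(1/N)$. Hence

$$
\mathbb E\prod_{e\in J}|\tilde f(e)-\mu|\le\sum_{J'\subseteq J}\mu^{|J\setminus J'|}N^{-\kappa n(J')/2}=O\big(N^{-\kappa n(J)/2}\big). \tag{19}
$$

Expand $\prod_eU_r(\tilde f)(e)$ as a sum over four sets $S_e$ of size $r$, and let $J_i=\{e:i\in S_e\}$. The expectation factorises over tokens, and vanishes if some $|J_i|=1$. A surviving term therefore uses at most $2r$ tokens, and $\sum_i|J_i|=4r$.

For a token that is used, $(|J_i|,n(J_i))$ is one of $(2,3)$, $(2,4)$, $(3,4)$ and $(4,4)$. In every case,

$$
1-n(J_i)/2\le-|J_i|/4.
$$

There are at most $N$ choices for the index of this token. By Eq. 19, it contributes a factor

$$
O\big(N^{1-\kappa n(J_i)/2}\big)=O\big(N^{-|J_i|/4+2(1-\kappa)}\big).
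$$

The number of possible lists of non-empty sets $J_i$ depends only on $r$. Multiplying over tokens, we obtain

$$
\mathbb E_{\mathbf C}\|\mathbf Q\|_{S_4}^4=O\big(N^{-r+4r(1-\kappa)}\big). \tag{20}
$$

Finally, Eq. 18 and the self-adjointness of $\Pi$ give

$$
\operatorname{cor}_V(\mathbf c\,U_r(f))\le\|\mathbf c\,U_r(f)-\mathbf Q\|_V+\|\mathbf Q-\Pi\mathbf Q\|_V+\varrho^{1/4}\|\mathbf Q\|_{S_4}.
$$

The first two terms vanish in mean square by Eqs. 16–17, and the third by Eqs. 15 and 20. $\square$

#### A.1.5 Generalisation to any Pre-LN block (Theorem 1)

By Eq. 2, we can write $\mathbf F=\Phi(\mathbf x,\mathbf A)$, where for $|\mathbf p|\le1$

$$
\Phi(\mathbf x,\mathbf p)=(\mathbf 0,\mathbf p)+\mathbf W'\sigma\Big(\frac{\mathbf W(\mathbf x,\mathbf p)}{\sqrt{1+|\mathbf p|^2}}+\mathbf b\Big)+\mathbf b'.
$$

For some $K$ independent of $N$, the function $\Phi$ is bounded by $K$ and $K$-Lipschitz. For fixed $\mathbf p$, it is a network in $\mathbf x$ with one more neuron than the original MLP.

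**Lemma 4.** *For every $\epsilon>0$, there is a sum $\mathbf F'$ of a fixed number of elementary terms with $\limsup\|\mathbf F-\mathbf F'\|\le\epsilon$. Each coefficient $\mathbf c$ is a linear combination of a fixed number of functions $\Phi(\cdot,\mathbf p_j)$.*

*Proof.* We make four approximations, each with arbitrarily small error.

First, take a finite continuous partition of unity $(e_j)$ on the unit ball of $\mathbb R^{d_v}$, with $e_j$ supported close to a point $\mathbf p_j$. The Lipschitz bound lets us replace $\mathbf F$ by $\sum_j\Phi(\mathbf x,\mathbf p_j)e_j(\mathbf A)$.

Second, $Z$ converges in law on $(0,\infty)$. We may therefore multiply by $\zeta(Z)$, where $0\le\zeta\le1$ is continuous, has compact support in $(0,\infty)$, and equals one on a large interval.

Third, write $\mathbf A=\mathbf Y/Z$ with $\mathbf Y=\sum_iw_i\mathbf v_i$. The function $\zeta(Z)e_j(\mathbf Y/Z)$ is continuous with compact support on the cone $\{|\mathbf Y|\le Z\}$. The functions $e^{-\lambda Z-\boldsymbol\xi\cdot\mathbf Y}$ with $\lambda>|\boldsymbol\xi|$ tend to zero at infinity on this cone. They span an algebra that separates points and vanishes nowhere. By the Stone–Weierstrass theorem, their linear combinations approximate our function uniformly. Each of them factorises over tokens:

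$$
e^{-\lambda Z-\boldsymbol\xi\cdot\mathbf Y}=\prod_i(1-f_i)=\sum_{r=0}^N(-1)^r(1-\mathbb Ef)^{N-r}U_r(f),\qquad f=1-e^{-(\lambda+\boldsymbol\xi\cdot\mathbf v)w}.
$$

Fourth, Eqs. 12–13 let us truncate this sum at an order independent of $N$. $\square$

*Proof of Eq. 5.* Let $R=\lfloor\gamma\rfloor$. Both $\sqrt{\mathcal E_m(\mathbf F)}$ and $\|\mathbf F^{>R}\|$ are bounded and 1-Lipschitz in $\mathbf F$. It is therefore enough to treat a sum $\mathbf F'$ from Lemma 4. Let $\mathbf H=(\mathbf F')^{>R}$, which is the sum of its elementary terms of order above $R$.

By Lemma 2, $\mathbf F'-\mathbf H$ is approximated with error $o(1)$ by $N^{R+o(1)}\le m$ neurons. Hence $\mathcal E_m(\mathbf F')\le\|\mathbf H\|^2+o(1)$.

For the converse, comparison with the zero network lets us restrict the infimum to $\|\mathbf G\|_{\mathbf x}\le2\|\mathbf F'\|_{\mathbf x}$. For such networks,

$$
\|\mathbf F'-\mathbf G\|_{\mathbf x}^2\ge2\langle\mathbf F'-\mathbf G,\mathbf H\rangle_{\mathbf x}-\|\mathbf H\|_{\mathbf x}^2\ge2\langle\mathbf F',\mathbf H\rangle_{\mathbf x}-\|\mathbf H\|_{\mathbf x}^2-4\|\mathbf F'\|_{\mathbf x}\operatorname{cor}(\mathbf H).
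$$

Average over contexts. We have $\langle\mathbf F',\mathbf H\rangle=\|\mathbf H\|^2$. The last term vanishes by Lemma 3, the subadditivity of $\operatorname{cor}$, and the Cauchy–Schwarz inequality. Thus $\mathcal E_m(\mathbf F')\ge\|\mathbf H\|^2-o(1)$. $\square$

*Proof of the second statement.* Suppose that $\|\mathbf F^{>0}\|^2\ge\delta>0$, and let $R\ge1$. We construct a function that correlates with $\mathbf F$ and has only interactions among more than $R$ tokens.

Set aside $R$ disjoint groups of $\lfloor\epsilon N\rfloor$ tokens. Let $\mathbf A_1,Z_1$ be the attention output and total weight computed from their union. Let $\mathbf A_0,Z_0$ be those computed from the remaining tokens. Then $\mathbf A=(Z_0\mathbf A_0+Z_1\mathbf A_1)/Z$, and by symmetry

$$
\mathbb E|\mathbf A-\mathbf A_0|\le2\,\mathbb E[Z_1/Z]\le2R\epsilon.
$$

For $\mathbf F_0=\Phi(\mathbf x,\mathbf A_0)-\mathbb E_{\mathbf C}\Phi(\mathbf x,\mathbf A_0)$, it follows that $\langle\mathbf F,\mathbf F_0\rangle\ge\delta-4K^2R\epsilon$. Fix $\epsilon<1/(2R)$ so that this is at least $\delta/2$.

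Let $B_j$ be the event that group $j$ contains a token with $w_i>M$, and let $\rho=\mathbb P(B_j)$. For $w\le M$ we have $w\le(1+M)(1-e^{-w})$, so

$$
\psi(s)\le N\,\mathbb P(w>M)+s(1+M).
$$

Choosing $s$ with $s^\alpha>s(1+M)$ shows that $\liminf N\,\mathbb P(w>M)>0$. Hence $\liminf\rho>0$ for every fixed $M$. Define

$$
\Psi=\mathbf F_0\prod_{j=1}^R\big(1-\mathbf 1_{B_j}/\rho\big).
$$

At each query, $\Psi$ is a product of $R+1$ centred functions of disjoint sets of tokens. Therefore $\Psi=\Psi^{>R}$ and $\|\Psi\|^2\le4K^2\rho^{-R}$. Expanding the product gives

$$
\langle\mathbf F,\Psi\rangle=\sum_{J\subseteq[R]}(-1)^{|J|}\,\mathbb E\Big[\mathbf F\cdot\mathbf F_0\ \Big|\ \bigcap_{j\in J}B_j\Big].
$$

The term $J=\emptyset$ is at least $\delta/2$. For $J\ne\emptyset$, the conditioning does not affect the remaining tokens, so $\Phi(\mathbf x,\mathbf A_1)\cdot\mathbf F_0$ has conditional mean zero. It also ensures $|\mathbf A-\mathbf A_1|\le2\min(1,Z_0/M)$. Each such term thus has modulus at most $4K^2\,\mathbb E\min(1,Z/M)$.

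Since $Z$ is tight, a large fixed $M$ gives $\langle\mathbf F,\Psi\rangle\ge\delta/4$. We conclude that

$$
\|\mathbf F^{>R}\|^2\ge\frac{\langle\mathbf F,\Psi\rangle^2}{\|\Psi\|^2}\ge\frac{\delta^2\rho^R}{64K^2},
$$

and Eq. 5 completes the proof of Theorem 1. $\square$

#### A.1.6 The error at every temperature (Theorem 2)

*Sharp attention, $0<\alpha<1$.* By Theorem 1 with $\mathbf W'=\mathbf 0$ and $\mathbf b'=\mathbf 0$, we only need the norms of the Hoeffding components of $\mathbf A$. Note that $\mathbf A^{=0}=\mathbf 0$. Write $1/Z=\int_0^\infty e^{-sZ}ds$, and expand each factor $e^{-sw_j}$ around its mean. For $r\ge1$, this gives

$$
\mathbf A^{=r}=\sum_{|S|=r}\sum_{i\in S}\int_0^\infty\varphi(s)^{N-r}\,\mathbf v_iw_ie^{-sw_i}\prod_{j\in S\setminus\{i\}}\big(e^{-sw_j}-\varphi(s)\big)\,ds.
$$

Different pairs $(S,i)$ give orthogonal terms, and $N\,\mathbb E[w^2e^{-sw}]=-\psi''(s)$. Hence

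$$
\|\mathbf A^{=r}\|^2=\nu\binom{N-1}{r-1}\iint\big(\varphi(s)\varphi(s')\big)^{N-r}\big(-\psi''(s+s')\big)\,\Sigma(s,s')^{r-1}\,ds\,ds', \tag{21}
$$

where $\Sigma(s,s')=\varphi(s+s')-\varphi(s)\varphi(s')$ is the covariance of $e^{-sw}$ and $e^{-s'w}$.

Since $\psi$ is concave and $\psi'$ is convex, the limit in Lemma 1(i) can be differentiated twice. We obtain

$$
\varphi(s)^{N-r}\to e^{-s^\alpha},\qquad-\psi''(s)\to\alpha(1-\alpha)s^{\alpha-2},\qquad N\Sigma(s,s')\to s^\alpha+s'^\alpha-(s+s')^\alpha.
$$

Both $(ze^{-z})^2$ and $(1-e^{-z})^2$ are at most $1-e^{-z}$. The Cauchy–Schwarz inequality therefore gives

$$
-\psi''(s+s')\le\frac{\sqrt{\psi(s)\psi(s')}}{ss'},\qquad N|\Sigma(s,s')|\le\sqrt{\psi(s)\psi(s')}.
$$

By Lemma 1(ii), $s^{-1}\psi(s)^{r/2}\varphi(s)^{N-r}$ has an integrable majorant independent of $N$. Dominated convergence thus applies to Eq. 21.

Substitute $s=uz^{1/\alpha}$ and $s'=(1-u)z^{1/\alpha}$, and put $\omega=u^\alpha+(1-u)^\alpha$. The limit is

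$$
\|\mathbf A^{=r}\|^2\to\nu(1-\alpha)\int_0^1\!\!\int_0^\infty e^{-z\omega}\frac{\big(z(\omega-1)\big)^{r-1}}{(r-1)!}\,dz\,du=\nu(1-\alpha)\int_0^1\frac{(\omega-1)^{r-1}}{\omega^r}\,du. \tag{22}
$$

The same bounds recover the classical participation ratio of the random energy model:

$$
\frac{\|\mathbf A\|^2}\nu=\mathbb E\sum_i\pi_i^2=\int_0^\infty s\big(-\psi''(s)\big)\varphi(s)^{N-1}ds\to1-\alpha. \tag{23}
$$

Eq. 6 follows from Eqs. 22–23 and the identity $1-\sum_{r=1}^R(\omega-1)^{r-1}\omega^{-r}=(1-1/\omega)^R$.

*Hard attention, $\alpha=0$.* Fix $\alpha'\in(0,1)$, and let $\mathbf A'$ and $\pi_i'$ be computed at $\beta'=t/\alpha'\le\beta$. The largest attention weight increases with the inverse temperature. Both $\mathbf A$ and $\mathbf A'$ are therefore within $2(1-\max_i\pi'_i)$ of the value with the highest score. Since $\max_i\pi_i'\ge\sum_i\pi_i'^2$, Eq. 23 gives $\limsup\|\mathbf A-\mathbf A'\|^2\le16\alpha'$. Apply the previous case to $\mathbf A'$ and let $\alpha'\to0$.

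*Diffuse attention, $\alpha\ge1$.* Let $Z'=\sum_{j\ge2}w_j$. Lemma 1 with $a=1$ and dominated convergence give

$$
\mathbb E\frac1{Z'}=\int_0^\infty\varphi(s)^{N-1}ds\to1,\qquad\mathbb E\frac1{Z'^2}=\int_0^\infty s\,\varphi(s)^{N-1}ds\to1.
$$

Put $\bar\pi_i=w_i/(1+w_i)=\operatorname{sigmoid}(\beta g_i-u_N)$ and $\bar{\mathbf A}=\sum_i\bar\pi_i\mathbf v_i$. The ratio $\pi_1/\bar\pi_1=(w_1+1)/(w_1+Z')$ lies between $1$ and $1/Z'$, and $Z'$ is independent of $w_1$. Hence

$$
\|\mathbf A-\bar{\mathbf A}\|^2=\nu N\,\mathbb E(\pi_1-\bar\pi_1)^2\le\|\bar{\mathbf A}\|^2\,\mathbb E(1/Z'-1)^2=o(\|\bar{\mathbf A}\|^2).
$$

This proves the statement about sigmoids. Finally, $|\partial_g\bar\pi|\le\beta\bar\pi$. As in Eq. 14, replacing each $\bar\pi_i$ by $\Pi\bar\pi_i$ causes relative squared error $O(\beta^2/D)=o(1)$. By the last step of Lemma 2, the result is a limit of $\sigma$-networks with at most $N(D+1)^2\le m$ neurons. This completes the proof of Theorem 2. $\square$

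### A.2 Extension to several heads

Suppose that a fixed number $H$ of heads share the same $\beta$ and query. Each has its own $N$ independent key–value pairs, and their outputs are concatenated in Eq. 2. Both theorems continue to hold, with the Hoeffding decomposition taken over all $NH$ pairs. The proofs change in three places.

First, in Lemma 4 we apply the Stone–Weierstrass theorem on a product of $H$ cones. The resulting exponentials factorise over all the pairs, with $s(\cdot)$ depending on the head. Their components of order $r$ have the form of Eq. 11, with a deterministic coefficient of modulus at most one for each set $S$. Lemmas 2–3 apply to these sums, since their estimates are made term by term and do not require $s(\cdot)$ to be the same for every pair.

Second, for the last statement of Theorem 1, each group contains $\lfloor\epsilon N\rfloor$ pairs from every head. The event $B_j$ requires a weight above $M$ in every head of group $j$.

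Third, both $\|\mathbf A\|^2$ and $\|\mathbf A^{>R}\|^2$ add over heads, so the ratio in Eq. 6 is unchanged. The approximations for $\alpha=0$ and $\alpha\ge1$ are made head by head.
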